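\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\lfp}{\operatorname{lfp}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\low}[1]{C^{\downarrow}_{#1}}
\newcommand{\up}[1]{C^{\uparrow}_{#1}}
\newcommand{\res}[2]{#1|_{#2}}

\title{Splitting along the diagonal:\\
A short proof of the splitting theorem for stratifiable approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vennekens, Gilis and Denecker showed that the fixpoints, the Kripke-Kleene fixpoint, the stable fixpoints and the well-founded fixpoint of a stratifiable approximation can be determined level by level, on any product of complete lattices with a well-founded index set. We give a short proof of this theorem in its full generality. The components of an approximation, and their stable operators, depend monotonically on the values at the other levels. This allows the transfinite construction in the original proof to be replaced by a single inequality, familiar from the diagonal rule for least fixpoints. The only result we assume is Tarski's fixpoint theorem. With one further calculation, we show that the passage from global to local fixpoints is valid for every approximation on a product of complete lattices, stratifiable or not.
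\end{abstract}

\section{Introduction}

Large calculations are seldom carried out all at once. A group of companies, for example, first closes the books of its subsidiaries. Their results then enter the books of the parent company as plain numbers, and nobody expects the consolidation to change them. For a theory in a non-monotonic logic, such a procedure needs justification, since new formulas may overturn old conclusions. A \emph{splitting theorem} supplies this justification for theories whose parts depend on each other in one direction only.

The best known example is the theorem of Lifschitz and Turner \cite{LT} for stable models of logic programs. Vennekens, Gilis and Denecker \cite{VGD} moved the question into \emph{approximation theory} \cite{DMT00}, where a theory is represented by an operator and its models by various fixpoints of that operator. Their main theorem concerns a stratifiable approximation on a product of complete lattices with a well-founded index set. It says that a pair is a fixpoint, the Kripke-Kleene fixpoint, a stable fixpoint or the well-founded fixpoint of the approximation exactly when each of its levels is a fixpoint of that kind of the corresponding component.

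The difficulty is to show that something which is least globally is also least at each level. In \cite{VGD}, a competing value at one level is extended to a fixpoint on the whole lattice, by transfinite recursion over the remaining levels, so that the two can be compared.

Here we avoid this extension. By Tarski's theorem, a comparison with the least fixpoint of a monotone operator $D$ only requires an element $n$ with $D(n)\leq n$. Such an element can be written down directly: start from the least fixpoint, and lower all levels simultaneously to their least local values. This works whenever the local operators are monotone \emph{in their context} as well as in their argument. The step itself is a standard one from fixpoint calculus. Our observation is that its hypothesis holds for every family of local operators that the splitting theorem needs, including the one for the well-founded fixpoint.

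This has two benefits. First, the proof is short. It constructs nothing by recursion, never determines the components of the stable operator, and uses well-foundedness in one sentence, to obtain uniqueness. Second, it separates the roles of the hypotheses. It leads us to the fact that one direction of the theorem needs no stratification, while the other needs it only at the pair under consideration.

Section~\ref{prel} recalls the definitions. Section~\ref{main} contains the proof, which consists of Proposition~\ref{diag} and Theorem~\ref{split}, followed by the extension just mentioned and a comparison with earlier proofs. Section~\ref{lp} illustrates the results for logic programs.

\section{Preliminaries}\label{prel}

\subsection{Orders and lattices}

A partial order is \emph{well-founded} if every non-empty subset has a minimal element. A \emph{complete lattice} is a partially ordered set in which all subsets have infima and suprema. An \emph{operator} maps a lattice to itself, and operators are compared pointwise.

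Tarski's theorem \cite{Tarski} states that a monotone operator $O$ on a complete lattice has a least fixpoint $\lfp(O)$, and that
\begin{equation}\label{tarski}
O(x)\leq x \quad\text{implies}\quad \lfp(O)\leq x.
\end{equation}
In particular, $\lfp(O)\leq\lfp(O')$ for monotone operators $O\leq O'$: take $x=\lfp(O')$.

\subsection{Approximation theory}

We use the definitions of \cite{DMT00} in the form given in \cite{VGD}, which requires neither symmetry nor consistency. Let $L$ be a complete lattice. Its \emph{bilattice} $L^2$ is the complete lattice of pairs under the \emph{precision order}
\[
(x,y)\leq_p(x',y') \quad\text{iff}\quad x\leq x' \text{ and } y\geq y'.
\]
An \emph{approximation} is a $\leq_p$-monotone operator $A$ on $L^2$. We write $A(x,y)=(A^1(x,y),A^2(x,y))$. It is \emph{exact} if there is an operator $O$ on $L$ with $A(x,x)=(O(x),O(x))$ for all $x$, and it is then said to approximate $O$.

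The operators $A^1(\cdot,y)$ and $A^2(x,\cdot)$ on $L$ are monotone, so we may put
\[
\low{A}(y)=\lfp(A^1(\cdot,y)),\qquad \up{A}(x)=\lfp(A^2(x,\cdot)).
\]
The \emph{stable operator} of $A$ is $\C_A(x,y)=(\low{A}(y),\up{A}(x))$. It is monotone both in its argument and in the approximation:
\begin{equation}\label{stmon}
A\leq_p B \text{ and } (x,y)\leq_p(x',y') \quad\text{imply}\quad \C_A(x,y)\leq_p\C_B(x',y').
\end{equation}
Indeed, the hypotheses give $A^1(\cdot,y)\leq B^1(\cdot,y')$ and $A^2(x,\cdot)\geq B^2(x',\cdot)$, and $\lfp$ preserves these inequalities.

We consider four \emph{kinds} of fixpoints of $A$: its plain fixpoints, the \emph{Kripke-Kleene fixpoint} $\lfp(A)$, the \emph{stable fixpoints}, which are the fixpoints of $\C_A$, and the \emph{well-founded fixpoint} $\lfp(\C_A)$. It is immediate from the definitions that stable fixpoints are fixpoints of $A$.

\section{Stratification of operators}\label{main}

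After fixing notation in Section~\ref{prod}, we prove one proposition about least fixpoints in Section~\ref{ops} and derive the splitting theorem from it in Section~\ref{apps}. Section~\ref{other} is not needed for that proof.

\subsection{Product lattices}\label{prod}

Throughout, $I$ is a set, each $L_i$ $(i\in I)$ is a complete lattice, and $L=\bigotimes_{i\in I}L_i$ is their product, ordered pointwise. We call $x(i)$ the $i$th \emph{level} of $x\in L$, and write $x[i:=a]$ for the result of replacing it by $a$. Given a partial order $\preceq$ on $I$, we write $\res{x}{\prec i}$ and $\res{x}{\preceq i}$ for the restrictions of $x$ to $\{j\mid j\prec i\}$ and $\{j\mid j\preceq i\}$.

We identify $L^2$ with $\bigotimes_{i\in I}L_i^2$ through $(x,y)(i)=(x(i),y(i))$. Everything we say about product lattices therefore also applies to $L^2$ under $\leq_p$.

\subsection{Operators on product lattices}\label{ops}

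\begin{definition}
Let $O$ be an operator on $L$. Its \emph{component} at level $i$ in the \emph{context} $x\in L$ is the operator on $L_i$ given by
\[
O_i^x(a)=O(x[i:=a])(i).
\]
The operator $O$ is \emph{stratifiable} over a well-founded order $\preceq$ on $I$ if $\res{O(x)}{\preceq i}$ depends only on $\res{x}{\preceq i}$, for every $i$.
\end{definition}

Three facts can be read off from this definition.
\begin{itemize}
\item[(C1)] $O_i^x(x(i))=O(x)(i)$. Hence $x$ is a fixpoint of $O$ iff each $x(i)$ is a fixpoint of $O_i^x$. This needs neither monotonicity nor completeness.
\item[(C2)] If $O$ is monotone, then $O_i^x(a)$ is monotone in both $x$ and $a$.
\item[(C3)] If $O$ is stratifiable, then $O_i^x$ depends only on $\res{x}{\prec i}$. It is then the component that \cite{VGD} denotes by $O_i^{\res{x}{\prec i}}$.
\end{itemize}

\begin{proposition}\label{diag}
For $i\in I$ and $x\in L$, let $P_i^x$ be an operator on $L_i$, such that $P_i^x(a)$ is monotone in both $x$ and $a$. Then the system
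\begin{equation}\tag{F}\label{F}
x(i)=P_i^x(x(i))\qquad(i\in I)
\end{equation}
has a least solution, and this also solves
\begin{equation}\tag{L}\label{L}
x(i)=\lfp(P_i^x)\qquad(i\in I).
\end{equation}
If, moreover, $\preceq$ is a well-founded order on $I$ and each $P_i^x$ depends only on $\res{x}{\prec i}$, then \eqref{L} has no other solution.
\end{proposition}

\begin{proof}
The solutions of \eqref{F} are the fixpoints of the monotone operator $D$ defined by $D(x)(i)=P_i^x(x(i))$. Let $m=\lfp(D)$ and put $n(i)=\lfp(P_i^m)$. Each $m(i)$ is a fixpoint of $P_i^m$, so $n\leq m$. Therefore
\[
D(n)(i)=P_i^n(n(i))\leq P_i^m(n(i))=n(i)
\]
for all $i$, and \eqref{tarski} gives $m\leq n$. Thus $m=n$, that is, $m$ solves \eqref{L}.

Under the additional hypothesis, two solutions of \eqref{L} that agree strictly below $i$ also agree at $i$, so the set of indices where they differ has no minimal element and is empty.
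\end{proof}

\subsection{Approximations on product lattices}\label{apps}

By (C2), the components of an approximation are again approximations, so they have fixpoints of all four kinds. The following is the main theorem of \cite{VGD}, as summarized at the end of Section~3.3 of that paper. It combines their Theorem~3.5, its version for least fixpoints, Theorem~3.11 and Corollary~3.12.

\begin{theorem}[Vennekens, Gilis and Denecker]\label{split}
Let $L=\bigotimes_{i\in I}L_i$ be a product of complete lattices, and let $A$ be an approximation on $L^2$ that is stratifiable over a well-founded order on $I$. For each of the four kinds, and each $z\in L^2$, the following are equivalent:
\begin{enumerate}
\item[(i)] $z$ is a fixpoint of $A$ of that kind;
\item[(ii)] for all $i\in I$, $z(i)$ is a fixpoint of $A_i^z$ of that kind.
\end{enumerate}
If $A$ is exact and approximates $O$, then $x$ is a fixpoint of $O$ iff each $(x(i),x(i))$ is a fixpoint of $A_i^{(x,x)}$.
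\end{theorem}

\begin{proof}
\emph{Plain fixpoints.} This is (C1). Taking $z=(x,x)$ gives the claim about $O$.

For the other kinds we apply Proposition~\ref{diag}. In each case, (C3) shows that the operator chosen at level $i$ depends on its context only through the levels strictly below $i$.

\emph{The Kripke-Kleene fixpoint.} On $L^2$, take $P_i^z=A_i^z$. Monotonicity is (C2). By (C1), system \eqref{F} says $z=A(z)$, so its least solution is the Kripke-Kleene fixpoint. System \eqref{L} is (ii).

\emph{Stable fixpoints.} Fix $y$ and, on $L$, take $P_i^x(a)=(A_i^{(x,y)})^1(a,y(i))$. This is monotone in $x$ and $a$ by (C2). By (C1), system \eqref{F} says $x=A^1(x,y)$. Hence
\begin{equation}\label{lower}
x=\low{A}(y)\quad\text{iff}\quad x(i)=\low{A_i^{(x,y)}}(y(i))\text{ for all }i.
\end{equation}
Now fix $x$ and take $P_i^y(b)=(A_i^{(x,y)})^2(x(i),b)$. This is monotone in $y$ and $b$, since raising either lowers the precision of the input, and so raises the second coordinate of the output. System \eqref{F} says $y=A^2(x,y)$. Hence
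\begin{equation}\label{upper}
y=\up{A}(x)\quad\text{iff}\quad y(i)=\up{A_i^{(x,y)}}(x(i))\text{ for all }i.
\end{equation}
For $z=(x,y)$, the two left-hand sides together are (i), and the two right-hand sides together are (ii).

\emph{The well-founded fixpoint.} On $L^2$, take $P_i^z=\C_{A_i^z}$. Monotonicity follows from (C2) and \eqref{stmon}. By the previous case, the solutions of \eqref{F} are the stable fixpoints of $A$, so the least one is the well-founded fixpoint. System \eqref{L} is (ii).
\end{proof}

The Kripke-Kleene case does not use the bilattice structure. It shows, for any monotone stratifiable operator $O$ on $L$, that $x=\lfp(O)$ iff $x(i)=\lfp(O_i^x)$ for all $i$.

\subsection{Other approximations}\label{other}

The first half of Proposition~\ref{diag} involves no order on $I$. This suggests that the implication from (i) to (ii) does not depend on stratifiability. Only the well-founded case needs a new argument, because above it relied on both directions of the stable case.

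\begin{proposition}\label{nec}
For every approximation $A$ on the bilattice of a product of complete lattices, and for each of the four kinds, {\rm(i)} implies {\rm(ii)}.
\end{proposition}

\begin{proof}
The plain case is (C1). The first half of Proposition~\ref{diag}, applied as above, gives the Kripke-Kleene case and the implications from left to right in \eqref{lower} and \eqref{upper}. These give the stable case.

Let $z=(x,y)$ be the well-founded fixpoint of $A$. Fix $i$, put $B=A_i^z$, and let $(a,b)$ be the well-founded fixpoint of $B$. Since $z(i)$ is a stable fixpoint of $B$, we have $(a,b)\leq_p z(i)$. So the pair $(x',y')=z[i:=(a,b)]$ satisfies $(x',y')\leq_p z$. It suffices to prove $\C_A(x',y')\leq_p(x',y')$, for then \eqref{tarski} gives $z\leq_p(x',y')$, and hence $z(i)=(a,b)$.

At level $i$, we have $A^1(x',y')(i)=B^1(a,b)=a=x'(i)$. At any level $j\neq i$, we have $A^1(x',y')(j)\leq A^1(x,y)(j)=x'(j)$. By \eqref{tarski}, $\low{A}(y')\leq x'$.

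Next, put $c=\up{A}(x')$. By \eqref{stmon}, $c\geq\up{A}(x)=y$. Therefore $(x',c)\leq_p z[i:=(a,c(i))]$, and applying $A$ yields
\[
B^2(a,c(i))\leq A^2(x',c)(i)=c(i).
\]
By \eqref{tarski}, $b=\up{B}(a)\leq c(i)$. Together with $y\leq c$, this gives $y'\leq\up{A}(x')$, as required.
\end{proof}

The converse is now a matter of uniqueness alone, and for this the order on $I$ may vary with the pair being tested. Call $A$ \emph{stratifiable at $z$} if there is a well-founded order $\preceq$ on $I$ such that, for all $i$ and $z'$, $\res{z'}{\prec i}=\res{z}{\prec i}$ implies $A_i^{z'}=A_i^z$.

\begin{corollary}\label{at}
If an approximation $A$ on the bilattice of a product of complete lattices is stratifiable at $z$, then {\rm(i)} and {\rm(ii)} are equivalent for this $z$, for each of the four kinds.
\end{corollary}

\begin{proof}
By Proposition~\ref{nec} and (C1), it remains to derive (i) from (ii) for the last three kinds. In the Kripke-Kleene or well-founded case, let $z'$ be the fixpoint of $A$ of that kind. By Proposition~\ref{nec}, $z'$ also satisfies (ii). If $z$ and $z'$ agree strictly below $i$, then $A_i^{z'}=A_i^z$, so they agree at $i$. By well-foundedness, $z=z'$.

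In the stable case, write $z=(x,y)$ and put $z'=(\low{A}(y),y)$. Both pairs satisfy the right-hand side of \eqref{lower}: $z$ by (ii), and $z'$ by the implication from left to right, which holds for every $A$. The same argument gives $z=z'$, so $x=\low{A}(y)$. Using \eqref{upper} and the pair $(x,\up{A}(x))$, we likewise obtain $y=\up{A}(x)$.
\end{proof}

\subsection{Related work}

The only other proof of Theorem~\ref{split} in full generality that we know is the original one. We owe to it the plan of using a single statement about families of local operators, first for least fixpoints and then for the stable operators of the components. That statement, Proposition~3.7 of \cite{VGD}, allows the local operators to depend non-monotonically on their context. Its proof extends a local fixpoint to a global one by transfinite recursion, and treats the converse by a separate induction. The generality is never needed for the splitting theorem, as (C2) and \eqref{stmon} show. Giving it up turns the recursion into the displayed inequality in the proof of Proposition~\ref{diag}, and the converse reduces to uniqueness. Of the analysis of stable operators in Propositions~3.8--3.10 of \cite{VGD}, we retain only \eqref{lower} and \eqref{upper}, both direct instances of Proposition~\ref{diag}.

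The first half of Proposition~\ref{diag} is not new. It is an instance of a known consequence of the \emph{diagonal rule} $\mu x.H(x,x)=\mu x.\mu y.H(x,y)$, which is closely related to Beki\'c's theorem \cite{Bekic}. Neele and van de Pol \cite[Lemma~2.1]{NP} list this consequence as the ``solve rule''. The comparison of approximations by precision, as in \eqref{stmon}, is also standard; see \cite{DMT04}.

Carayol and \'Esik \cite[Proposition~6.4]{CE} derive the stable and well-founded cases for two levels from the triangular form of Beki\'c's theorem, which they take as known. They too use the monotone dependence of stable operators on a parameter. Their proof computes the stable operator of the whole system and then solves it. It can be iterated for finitely many levels, but does not address infinite index sets. Our proof needs no formula for that operator, and the size and shape of $I$ play no part in it.

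Other work has extended the theory in different directions: to grounded fixpoints \cite{BCF}, and to conditional independence between the factors of a product \cite{Heyninck}. We do not treat these extensions, nor the transfer to lattices that are not products in Section~3.4 of \cite{VGD}.

\section{Application to logic programming}\label{lp}

Theorem~\ref{split} has the same statement as the original, so it can be used wherever that one is. We recall the case of logic programs, mainly to show what Section~\ref{other} adds.

\subsection{Syntax and semantics}

A program $P$ over a set of atoms $\Sigma$ consists of rules $h\leftarrow p_1,\dots,p_k,\lnot q_1,\dots,\lnot q_l$. For $X,Y\subseteq\Sigma$, let $U_P(X,Y)$ be the set of heads of those rules that have $p_1,\dots,p_k\in X$ and $q_1,\dots,q_l\notin Y$. Then
\[
\T_P(X,Y)=(U_P(X,Y),U_P(Y,X))
\]
is an exact approximation. Its fixpoints of the four kinds are the four-valued supported models, the Kripke-Kleene model, the four-valued stable models and the well-founded model of $P$ \cite{DMT00}.

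\subsection{Stratification}

A partition $(\Sigma_i)_{i\in I}$ of $\Sigma$ identifies $2^\Sigma$ with $\bigotimes_{i\in I}2^{\Sigma_i}$. The component $(\T_P)_i^z$ evaluates the rules with head in $\Sigma_i$, reading every atom outside $\Sigma_i$ as a constant whose value is given by $z$. By Proposition~\ref{nec}, a model $z$ of any of the four kinds restricts to a model of the same kind of each of these parts, whatever the partition.

The converse needs a hypothesis. For $\{p\leftarrow q;\ q\leftarrow p\}$, with one level per atom, let $z$ make both atoms true. Both components are then constantly true, so (ii) holds for all four kinds. Yet $z$ is neither stable nor the Kripke-Kleene model.

The hypothesis used in \cite{VGD} is that $I$ has a well-founded order such that the rules with head in $\Sigma_i$ mention only atoms from $\bigcup_{j\preceq i}\Sigma_j$. Then $\T_P$ is stratifiable, and Theorem~\ref{split} applies. Corollary~\ref{at} covers further cases, such as
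\[
\left\{
\begin{array}{lll}
r\leftarrow\lnot s; & q\leftarrow r; & p\leftarrow q,r;\\
s\leftarrow\lnot r; & p\leftarrow s; & q\leftarrow p,s
\end{array}
\right\}
\]
with levels $\{r,s\}$, $\{p\}$ and $\{q\}$. No order on these levels makes $\T_P$ stratifiable, because $p$ and $q$ depend on each other. However, at a pair that makes $r$ true and $s$ false, $\T_P$ is stratifiable with the order $\{r,s\}\prec\{q\}\prec\{p\}$. The stable model $\{r,q,p\}$ can therefore be verified one level at a time. The order $\{r,s\}\prec\{p\}\prec\{q\}$ does the same for the stable model $\{s,p,q\}$.

\subsection{Related work}

Both results of Section~\ref{other} have precursors for particular logics. In their study of inductive definitions, Denecker and Ternovska \cite{DT} show that two-valued well-founded models pass to the parts of a partitioned definition, and impose a dependency condition for the converse. Charalambidis, Kostopoulos and Rondogiannis \cite{CKR} use \eqref{tarski} to restrict a stable fixpoint to the bottom part of a split higher-order program. Orders and dependency graphs that vary with the model occur in the dynamic stratification of Przymusinski \cite{Prz} and in a splitting theorem of Fandinno and Lierler \cite{FL}.

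\section{Conclusion}

The splitting theorem for stratifiable approximations follows from two facts. A least solution of a monotone system is least at every level, and a system that determines each level from strictly lower ones, along a well-founded order, has at most one solution. Since stable operators inherit monotone dependence on the context, these facts settle the Kripke-Kleene, stable and well-founded cases alike. On products of complete lattices, global fixpoints of each kind are always local ones, and stratification serves only to exclude additional local solutions.

\end{document}
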